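\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Limits of robust estimation with an unknown dispersion in monotone partly linear models for Poisson--Tweedie counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence rates known for robust spline estimators in isotonic generalized partly linear models need only a consistent estimator of the dispersion, because they assume a bounded score that is unbiased at every dispersion. We determine when such a score exists for counts in the Poisson--Tweedie family with known index $\alpha<1$. This family contains the P\'olya--Aeppli ($\alpha=-1$), negative binomial ($\alpha=0$) and Poisson--inverse Gaussian ($\alpha=1/2$) laws. A nonzero score of this kind exists if and only if $-1<\alpha<0$, or $\alpha=0$ and the mean exceeds $1/2$. Outside this window, every estimator is affected. Let the covariates and the linear predictor be bounded, and let the dispersion vary between observations within a fixed interval, however short. Then the minimax bias for the regression parameter under a fraction $\eps$ of outliers has exact order $\eps\log(1/\eps)$, except at $\alpha=-1$, where the order is $\eps\log^{1/4}(1/\eps)$. Inside the window the order is $\eps$; for $-1<\alpha<0$ we prove this when the dispersion to mean ratios avoid a locally finite set. Under the same conditions we find the minimax rate for estimating both components of the model.
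\end{abstract}

\section{Introduction}

A useful feature of quasi--likelihood is that the mean can be estimated without knowing the dispersion. The score $y-\mu$ is unbiased whatever the dispersion is, even if it changes from one observation to the next. This paper studies whether a robust procedure can keep that feature. We consider observations $(y_i,\bx_i\tr,t_i)\tr$ whose conditional variance is $A^2(\kappa_0)V^2(\mu)$ and whose conditional mean satisfies
\begin{equation}\label{model}
\log\mu(\bx,t)=\bx\tr\bbe_0+\eta_0(t)\,,
\end{equation}
with $\bbe_0\in\mathbb R^p$ and $\eta_0$ non--decreasing on $[0,1]$.

For models of this type, Boente \textsl{et al.} (2018) estimate $\bth_0=(\bbe_0,\eta_0)$ by a minimizer $\widehat\bth$ of
\begin{equation}\label{obj}
\frac1n\sum_{i=1}^n\rho\big(y_i,\bx_i\tr\bbe+g(t_i),\widehat\kappa\big)\,w(\bx_i)
\end{equation}
over $\bbe$ and over splines $g$ with $k_n$ ordered $B$--spline coefficients. Their Theorem 3.2 gives the rate $n^{-r/(2r+1)}$ when $\eta_0^{(r)}$ is Lipschitz, and it asks for no rate from $\widehat\kappa$. This is due to their assumption \textbf{C6}. Part a) of \textbf{C6} requires $\Psi=\partial\rho(y,u,a)/\partial u$ and $\chi=\partial\Psi/\partial u$ to be continuous in $u$ and bounded. Part b) requires $\Psi(y,\log\mu,a)$ to have conditional mean zero for \emph{all} $a$ near $\kappa_0$. As $\kappa_0$ is unknown, one thus needs a bounded function of $y$ whose mean vanishes over an interval of dispersions. Their examples with unknown $\kappa_0$ are symmetric errors and Gamma responses, while counts appear only through the Poisson model, where $\kappa_0$ is known.

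The property for Gamma responses goes back to Bianco \textsl{et al.} (2005). Kobayashi and Watanabe (2024) added the inverse Gaussian law to the normal and Gamma laws, for losses that are functions of a Bregman divergence, and noted that it is not known in general when the bias correction disappears. Robust methods for negative binomial regression, such as those of Aeberhard \textsl{et al.} (2014) and Marazzi \textsl{et al.} (2019), use corrections that depend on an estimated common dispersion. Unbiased estimating functions with incidental nuisance parameters were studied in general by Amari and Kumon (1988). Hoeffding (1977) showed that nonparametric families with a prescribed mean have no nontrivial bounded unbiased estimator of zero. Over all laws with exponential tails, the bias of a mean estimator under contamination is known to be of order $\eps\log(1/\eps)$; see Zhu \textsl{et al.} (2022). We know of no earlier lower bound of this type when the only nuisance is the dispersion of a standard count family.

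We treat the Poisson--Tweedie family, which contains the usual models for overdispersed counts. For each index $\alpha$ and mean $\mu$ we find the slowest possible growth $y^\lambda$ of a score that is unbiased at all dispersions. The answer is
\begin{equation}\label{lambda}
\lambda(\alpha,\mu)=
\begin{cases}
1 & \alpha<-1,\\
1/4 & \alpha=-1,\\
0 & -1<\alpha<0,\ \text{ or }\ \alpha=0 \text{ and } \mu>1/2,\\
1 & 0<\alpha<1,\ \text{ or }\ \alpha=0 \text{ and } \mu\le 1/2 .
\end{cases}
\end{equation}
When $\lambda=0$ we construct losses satisfying \textbf{C6}. When $\lambda>0$, the conclusion of the rate theorem fails for every Fisher--consistent loss satisfying \textbf{C6} a). The same exponent governs arbitrary estimators: if the dispersion is heterogeneous, the minimax bias has order $\eps\log^\lambda(1/\eps)$. For $-1<\alpha<0$, the upper bound in this last statement needs the non--degeneracy condition \textbf{A3} below.

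Section \ref{scores} classifies the scores and draws the consequence for \eqref{obj}. Minimax results are stated in Section \ref{minimax}. Section \ref{explicit} gives closed forms in two particular models, and Section \ref{final} contains some final comments. The analysis of the scores is in Appendix A, and the statistical results are proved in Appendix B.

\section{The model and its scores}\label{scores}

\subsection{Poisson--Tweedie responses}
Fix a known $\alpha<1$ and put $K(s)=\{1-(1-s)^\alpha\}/\alpha$, with $K(s)=-\log(1-s)$ if $\alpha=0$. For $\mu,\kappa>0$, let $P_{\mu,\kappa}$ be the law on $\{0,1,2,\dots\}$ defined by
\begin{equation}\label{pgf}
\E_{\mu,\kappa}(1+s)^y=\exp\{\mu K(\kappa s)/\kappa\}\,;
\end{equation}
see Hougaard \textsl{et al.} (1997) and Bonat \textsl{et al.} (2018). Equivalently, $y$ is Poisson with a random mean $Z$, whose moment generating function is the right--hand side of \eqref{pgf}. The mean of $y$ is $\mu$ and its variance is $\{1+(1-\alpha)\kappa\}\mu$, so it has the product form of the Introduction. For fixed $\kappa$, the law is compound Poisson, with a rate proportional to $\mu$ and jumps that do not depend on $\mu$.

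Throughout, $\V=[\kappa_1,\kappa_2]$ with $0<\kappa_1<\kappa_2$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Dispersion--free scores}
A function $\psi$ on $\{0,1,\dots\}$ of at most polynomial growth is a \textsl{dispersion--free score at $\mu$} if $\E_{\mu,\kappa}\psi(y)=0$ for all $\kappa\in\V$.

\begin{theorem}\label{thm:scores}
Let $\alpha<1$, $\mu>0$ and $\lambda=\lambda(\alpha,\mu)$. There is a nonzero dispersion--free score at $\mu$ with $\psi(k)=O(k^\lambda)$. If $\lambda>0$, every dispersion--free score at $\mu$ with $\psi(k)=o(k^\lambda)$ is zero. In particular, a nonzero bounded one exists if and only if $-1<\alpha<0$, or $\alpha=0$ and $\mu>1/2$.
\end{theorem}

The negative part follows from a quantitative statement: a bounded score that is nearly unbiased on $\V$ is nearly insensitive to the mean.

\begin{lemma}\label{lem:rigid}
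Fix $\alpha<1$, $\mu>0$ and $\kappa^*\in\V$. There is a constant $C$ such that, whenever $L\ge1$, $|\psi|\le1$ and $\sup_{\kappa\in\V}|\E_{\mu,\kappa}\psi(y)|\le e^{-L}$,
$$\big|\partial_\mu\E_{\mu,\kappa^*}\psi(y)\big|\le C\,L^{-\lambda(\alpha,\mu)}\,.$$
\end{lemma}

The positive part uses $k-\mu$, the two scores in Section \ref{explicit}, and the following construction.

\begin{lemma}\label{lem:exist}
Let $-1<\alpha<0$. There are a function $\psi(k,m)$, smooth in $m>0$, and an entire function $\Phi$ of two variables, such that $\psi$ and $\partial_m\psi$ are bounded for $m$ in compact subsets of $(0,\infty)$ and
$$\E_{\mu,\kappa}\psi(y,m)=\Phi(\mu/m,\kappa/m)\,,\qquad \Phi(1,\cdot)\equiv0\,,\qquad \partial_1\Phi(1,\cdot)\not\equiv0\,.$$
\end{lemma}

We write $\mathcal E_\alpha$ for the set of positive zeros of $\partial_1\Phi(1,\cdot)$. It has finitely many points in each bounded interval.

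\begin{remark}
When $\lambda=0$, these scores give bounded losses satisfying \textbf{C6} that do not involve $a$. Take $\rho(y,u)=C-\int_{-\infty}^u\psi(y,e^v)\varpi(v)\,dv$, where $\varpi\ge0$ is smooth with compact support in $\{v:\lambda(\alpha,e^v)=0\}$.
\end{remark}

We next turn to the estimators \eqref{obj}, with a common dispersion and no outliers. Their error is measured by $\pi_{\mathbb P}^2(\bth,\bth_0)=\E\, w(\bx)\{\bx\tr(\bbe-\bbe_0)+\eta(t)-\eta_0(t)\}^2$. We take the error to be infinite if the minimum is not attained.

\begin{corollary}\label{cor:slow}
Let $\lambda(\alpha,\cdot)>0$ on an open interval $\mathcal J$. Let $\rho$ be bounded and satisfy \textbf{C6} a) for $a\in\V$. Assume that $u\mapsto\E_{\mu,a}\rho(y,u,a)$ has its only minimum at $\log\mu$ for all $\mu\in\mathcal J$, $a\in\V$. Let $w\ge0$ be bounded with $\E w(\bx)>0$ and $\E w(\bx)\|\bx\|^2<\infty$, and let $k_n=o(n)$.

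Then the following holds for all $(\mu,\kappa_0)$ in a dense $G_\delta$ subset of $\mathcal J\times\V$, in the model $y|(\bx,t)\sim P_{\mu,\kappa_0}$, that is, $\bbe_0=\mathbf 0$ and $\eta_0\equiv\log\mu$. For every $\gamma_n\to\infty$ there is a non--random sequence $\widehat\kappa\to\kappa_0$ such that $\gamma_n\pi_{\mathbb P}(\widehat\bth,\bth_0)\to\infty$ in probability.
\end{corollary}

If the dispersion is exactly constant, one can try to avoid this by estimating it quickly enough. The next section shows what is lost, by any method, if it is only approximately constant.

\section{Minimax bias and convergence rates}\label{minimax}

Fix the law of $(\bx,t)$, an integer $r\ge1$, and $0<\underline\mu<\overline\mu$. We use the following assumptions.
\begin{itemize}
\item[\textbf{A1.}] The vector $\bx\in\mathbb R^p$, $p\ge1$, has compact support $\mathcal X$, and $\E\operatorname{Var}(\bx|t)$ is nonsingular. The density of $t$ is bounded away from $0$ and $\infty$ on $[0,1]$.
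\item[\textbf{A2.}] $\Theta$ consists of all $\bth=(\bbe,\eta)$ such that $\eta$ is non--decreasing, $\|\eta^{(j)}\|_\infty\le C_1$ for $0\le j\le r$, $\eta^{(r)}$ is $C_2$--Lipschitz, and $\mu_{\bth}=\exp(\bx\tr\bbe+\eta(t))$ lies in $[\underline\mu,\overline\mu]$ on $\mathcal X\times[0,1]$. Here $C_1>\max(|\log\underline\mu|,|\log\overline\mu|)$ and $C_2>0$.
\item[\textbf{A3.}] If $-1<\alpha<0$, then $\kappa/\mu\notin\mathcal E_\alpha$ for all $\kappa\in\V$ and $\mu\in[\underline\mu,\overline\mu]$.
\end{itemize}
Let $\mathcal P$ be the set of laws of $(y,\bx,t)$ with
$$y|(\bx,t)\sim\int_\V P_{\mu_{\bth}(\bx,t),\kappa}\;G(d\kappa|\bx,t)\,,$$
where $\bth=\bth(P)\in\Theta$ and $G$ is any Markov kernel. Thus each observation has its own unobserved dispersion in $\V$. The data are i.i.d.\ from $(1-\eps)P+\eps Q$, with $P\in\mathcal P$ and $Q$ arbitrary. With $\pi^2(\bth_1,\bth_2)=\|\bbe_1-\bbe_2\|^2+\|\eta_1-\eta_2\|_2^2$, define
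$$B(\eps)=\inf_T\sup_{P,Q}\big\|T\big((1-\eps)P+\eps Q\big)-\bbe(P)\big\|\,,\qquad
R_n(\eps)=\inf_{\widehat\bth}\sup_{P,Q}\E\,\pi\big(\widehat\bth,\bth(P)\big)\,.$$
The infima run over all functionals $T$ and all estimators $\widehat\bth$, which may depend on $\eps$.

\begin{theorem}\label{thm:minimax}
Assume \textbf{A1} to \textbf{A3} and let $\lambda=\lambda(\alpha,\underline\mu)$. There is $\eps_0>0$ such that, for $0<\eps\le\eps_0$ and $n\ge1$,
$$B(\eps)\asymp\eps\log^\lambda(1/\eps)\,,\qquad
R_n(\eps)\asymp n^{-\frac{r+1}{2r+3}}+\big\{\eps\log^\lambda(1/\eps)\big\}^{\frac{2r+3}{2r+4}}\,,$$
with constants that do not depend on $n$ or $\eps$. The lower bounds do not need \textbf{A3}.
\end{theorem}

\begin{remark}
Assumption \textbf{A3} is void unless $-1<\alpha<0$. In that range it holds whenever $\kappa_2/\underline\mu$ is below a positive constant depending only on $\alpha$. It also holds whenever the ratios $\kappa/\mu$ are close enough to a given point outside the countable set $\mathcal E_\alpha$.
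\end{remark}

\begin{remark}
If $\kappa$ were known, the proof applied to the score $P_{m,\kappa}(0)-\mathbb I_{\{k=0\}}$ would give the same bounds without the logarithm. At the other extreme, the upper bounds with $\lambda=1$ come from truncating the linear score, and use only that the tails are exponential. So, when $\lambda=1$, knowing the family and a short interval containing the dispersions does not improve the order of the error at all.

The first term of $R_n$ is the classical rate for smoothness $r+1$. The power $(2r+3)/(2r+4)$ reflects outliers concentrated in a short range of $t$, as in contaminated density estimation (Liu and Gao, 2019). The new part is the exact logarithmic factor.
\end{remark}

\section{The negative binomial and P\'olya--Aeppli regression models}\label{explicit}

At both ends of the window the scores have closed forms.

For $\alpha=0$, let $\psi(0,m)=0$, $\psi(1,m)=-m$ and $\psi(k,m)=k(k-m)(1-1/m)^{k-2}$ for $k\ge2$. This is bounded exactly when $m>1/2$. Its mean is $H''(u)-mH'(u)$ at $u=1-1/m$, where $H(u)=\{1+\kappa(1-u)\}^{-\mu/\kappa}$ is the generating function. Hence
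\begin{equation}\label{nb}
\E_{\mu,\kappa}\psi(y,m)=\mu(\mu-m)(1+\kappa/m)^{-2-\mu/\kappa}\,.
\end{equation}
A corresponding loss is $1-(y/m)(1-1/m)^{y-1}$. For $m\ge1$ it is the probability that the number of events left is not one, after each of the $y$ events is kept with probability $1/m$.

For $\alpha=-1$, let
$$W(x)=\sum_{j\ge1}\frac{x^j}{j!\,(j-1)!}\,,\qquad\text{so that}\qquad W(-x)=-\sqrt x\,J_1(2\sqrt x)\,,$$
with $J_1$ the Bessel function. Let $\xi$ be the first positive zero of $W(-x)$, which is simple. Put $\psi(0,m)=0$ and
$$\psi(k,m)=\sum_{n=1}^k\binom kn\frac{(-\xi/m)^n}{(n-1)!}=-\frac\xi m\,L^{(1)}_{k-1}(\xi/m)\,,$$
with $L^{(1)}_{k-1}$ the Laguerre polynomial. By Fej\'er's formula (Szeg\H{o}, 1975, Theorem 8.22.1), $\psi(k,m)=O(k^{1/4})$, uniformly for $m$ in compact subsets of $(0,\infty)$. From \eqref{pgf}, $\E_{\mu,\kappa}\binom yn=\sum_{j=1}^n\binom{n-1}{j-1}\kappa^{n-j}\mu^j/j!$, and therefore
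\begin{equation}\label{pa}
\E_{\mu,\kappa}\psi(y,m)=e^{-\xi\kappa/m}\,W(-\xi\mu/m)\,.
\end{equation}

\section{Final comments}\label{final}

The assumption that frees robust monotone spline estimators from the accuracy of $\widehat\kappa$ extends to Poisson--Tweedie counts only in a window. The window is bounded on one side by the P\'olya--Aeppli law and on the other by the negative binomial law. Outside it, heterogeneous dispersion makes $B(\eps)/\eps$ unbounded, and Theorem \ref{thm:minimax} gives its exact order.

We have not shown that $\mathcal E_\alpha$ is empty. If \textbf{A3} fails, our proofs place $B(\eps)$ only between constant multiples of $\eps$ and $\eps\log(1/\eps)$. The estimators in Appendix B serve to establish rates, and we make no claim about their efficiency or computation.

\appendix
\numberwithin{equation}{section}
\section{Appendix A: Fisher--consistency at every dispersion}

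No regression notation is needed in this appendix, and its letters are reused. We write $[s^n]$ for the coefficient of $s^n$, and $\gamma=-\alpha$ when $\alpha<0$.

\subsection{Preliminaries}
The generating function $\exp\{\mu K(\kappa(u-1))/\kappa\}$ is entire in $\mu$ and holomorphic in $(\kappa,u)$ near $[0,\kappa_2]\times\{|u|\le1\}$. By Cauchy's estimates,
\begin{equation}\label{tails}
|\partial_\mu^iP_{\mu,\kappa}(k)|\le Ce^{-ck}\,,\qquad i=0,1,2\,,
\end{equation}
for bounded $\mu$ and for $\kappa$ in a complex neighbourhood of $[0,\kappa_2]$.

For $\psi$ of polynomial growth, put $F(\mu,\kappa)=\E_{\mu,\kappa}\psi(y)$ and
$$f(z)=e^{-z}\sum_k\psi(k)\frac{z^k}{k!}=\sum_nd_n\frac{z^n}{n!}\,,\qquad\text{so that}\qquad\psi(k)=\sum_{n\le k}\binom knd_n\,.$$
Then $F=\E f(Z)$ and $|d_n|\le C3^n$. If $|\psi|\le1$, then $|d_n|\le2^n$, $|f(z)|\le e^{2|z|}$, and $|f|\le1$ on $[0,\infty)$. For small $|\kappa|$, \eqref{pgf} gives
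\begin{equation}\label{Fm}
F=\sum_nd_n[s^n]e^{\mu K(\kappa s)/\kappa}=\sum_{m\ge0}F_m\kappa^m\,,\qquad
F_m=\sum_{j\ge0}\frac{\mu^j}{j!}\,d_{m+j}\,[s^{m+j}]K(s)^j\,.
\end{equation}

\begin{lemma}\label{lem:cauchy}
If $F(\mu,\kappa)=\partial_\mu F(\mu,\kappa)=0$ for some $\mu>0$ and all $\kappa\in\V$, then $\psi=0$.
\end{lemma}
\begin{proof}
By analytic continuation, all $F_m$ and $\partial_\mu F_m$ vanish at $\mu$. We have $e^{\mu K(\kappa s)/\kappa}=e^{\mu s}\sum_m\kappa^mp_m(\mu,s)$, where $p_m$ is a polynomial of degree exactly $2m$ in $s$. The map $s^n\mapsto d_n$ sends $s^le^{\mu s}$ to $f^{(l)}(\mu)$. So $F_m$ and $\partial_\mu F_m$ are nonzero multiples of $f^{(2m)}(\mu)$ and $f^{(2m+1)}(\mu)$, respectively, plus lower derivatives. By induction $f=0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rigid}}
By \eqref{tails}, we may assume that $\lambda>0$ and that $L$ is large. We use the two--constants theorem (Ransford, 1995, Section 4.3). It states that a holomorphic function bounded by $B$ on a bounded domain, and by $Be^{-L}$ on a segment in it, is bounded by $Be^{-L\omega}$. Here $\omega$ is the harmonic measure of the segment in the slit domain. With \eqref{tails}, it yields
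\begin{equation}\label{small}
|F(\mu,\kappa)|\le Ce^{-cL}\ \text{ on a complex neighbourhood of }[0,\kappa_2]\,,\qquad |F_m|\le C^{m+1}e^{-cL}\,.
\end{equation}

We also use \textsl{back substitution}. For $m\ge1$ the sum $F_m$ starts with a positive multiple of $d_{m+1}$. Moreover $F_0=d_0+\mu d_1+\cdots$, and $[s^{m+j}]K^j\le C^{m+j}$. Suppose that $n_1,R$ are fixed, $\delta\ge e^{-cL}$, and $|d_n|\le CR^n\delta$ for $n\ge n_1$. Using \eqref{small} for $m=n_1-2,\dots,0$, we get
\begin{equation}\label{back}
|d_n|\le CR^n\delta\quad(n\ge2)\,,\qquad |d_0+\mu d_1|\le C\delta\,,\qquad |\psi(k)-d_1(k-\mu)|\le C(1+R)^k\delta\,.
\end{equation}

\subsubsection*{The case $0<\alpha<1$}
The sequence $k_n=[s^n]K$, $n\ge1$, is positive, decreasing and asymptotic to $n^{-1-\alpha}/\Gamma(1-\alpha)$. Hence $k*k\le Ck$, and
$$c_{m,j}=[s^{m+j}]K^j/k_{m+1}\le C^j\,.$$
The binomial expansion of $K^j$ shows that $c_{m,j}\to j\alpha^{1-j}$ as $m\to\infty$. Choose $R\ge2$ with $|F_m|/k_{m+1}\le CR^me^{-cL}$. Consider sequences $(a_m)_{m\ge m_0}$ with norm $\sup_m|a_m|R^{-m}$, and let $E$ be the shift $(Ea)_m=a_{m+1}$.

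By \eqref{Fm}, the map $(d_{m+1})\mapsto(F_m/k_{m+1})$ is $\sum_{j\ge1}\mu^jc_{m,j}E^{j-1}/j!$. By dominated convergence, its distance in operator norm from $\mu\exp(\mu E/\alpha)$ tends to zero as $m_0\to\infty$. The latter operator has an inverse of norm at most $e^{\mu R/\alpha}/\mu$. So, for a fixed large $m_0$, we have $|d_n|\le CR^ne^{-cL}$ for $n>m_0$.

Now \eqref{back} holds with $\delta=e^{-cL}$. Taking $k$ to be a small multiple of $L$ gives $|d_1|\le C/L$. It follows that $|\psi(k)|\le C(1+k)/L$ up to this $k$, and beyond it the same bound is trivial. We conclude by \eqref{tails}.

\subsubsection*{The case $\alpha=0$, $\mu\le1/2$}
With $z=\kappa/(1+\kappa)$, we have $P_{\mu,\kappa}(k)/P_{\mu,\kappa}(0)=\Pi_k(z)/k!$, where
$$\Pi_k(z)=\prod_{0\le j<k}\{\mu+(j-\mu)z\}\,.$$
The series $H(z)=\sum_l\psi(l)\Pi_l(z)/l!$ is locally bounded in $|z|<1$, uniformly in $\psi$. So $|H|\le Ce^{-cL}$ on any fixed circle $|z|=\varrho<1$. Choose this circle to enclose all the points $\mu/(\mu-j)$ that lie in the open unit disc. The only ones left outside are $1$ (from $j=0$) and, if $\mu=1/2$, $-1$ (from $j=1$). On the circle $|\Pi_{k+1}|\ge c^{k+1}k!$.

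Let $k\ge2$. The quotient $\Pi_l/\Pi_{k+1}$ is a polynomial if $l>k$. It is $O(z^{-2})$ at infinity if $l<k$, and then only its residues outside the circle contribute. Integrating term by term,
$$\frac{k!}{2\pi i}\oint\frac{H(z)\,dz}{\Pi_{k+1}(z)}=\frac{\psi(k)}{k-\mu}+a+b(-1)^kk\,.$$
Here $a=\psi(0)/\mu$, while $b=2\{\psi(0)+\psi(1)\}$ if $\mu=1/2$ and $b=0$ otherwise. For $\mu<1/2$ the identity also holds at $k=1$. Its right--hand side vanishes at $k=0$, and at $k=1$ if $\mu=1/2$. Thus, for every $k$,
$$\psi(k)=-(k-\mu)\{a+b(-1)^kk\}+O(C^ke^{-cL})\,.$$
Two consecutive values of $k$ near a small multiple of $L$ give $|a|\le C/L$ and $|b|\le C/L^2$. Again $|\psi(k)|\le C(1+k)/L$ for all $k$.

\subsubsection*{The case $\alpha=-1$}
We use only \eqref{small}, the smoothness of $f$, and $|f|\le1$ on $[0,\infty)$. After rescaling $Z$ and $\kappa$, we may therefore take the mean in the lemma to be $1$. Differentiating $\E e^{-sZ}=\exp\{-\mu s/(1+\kappa s)\}$ shows that the size--biased law of $Z$ is that of $|x+\sqrt{\kappa/2}\,X|^2$, where $|x|^2=\mu$ and $X$ is standard normal in $\mathbb R^4$.

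Put $v(x)=f(0)+\{f(|x|^2)-f(0)\}/|x|^2$ and $V(\cdot,\kappa)=e^{\kappa\Delta/4}v$. Then
$$F(|x|^2,\kappa)=f(0)(1-|x|^2)+|x|^2V(x,\kappa)\,.$$
Let $\mathcal Sg(x)$ and $\mathcal Ng(x)$ be the averages of $g(x+e)$ and $e\cdot\nabla g(x+e)$ over unit vectors $e$. These are radial Fourier multipliers, with symbols $S(\xi)=2J_1(\xi)/\xi$ and $\xi S'(\xi)$. From now on $\kappa=\kappa^*$. We have
\begin{equation}\label{flux}
\partial_\mu F(1,\kappa)=-f(0)+F(1,\kappa)+\tfrac12\mathcal NV(0)\,.
\end{equation}
The function $U=\mathcal SV$ is radial and entire in $x$, solves the same heat equation, and satisfies $U(0,\cdot)=F(1,\cdot)$. Hence
$$U(x)=\sum_n\frac{|x|^{2n}}{n!\,(n+1)!}\,\partial_\kappa^nF(1,\kappa)\,,\qquad |U(x)|+|\nabla U(x)|\le Ce^{-cL+C|x|^2}\,.$$

Let $R$ be an odd integer near a small multiple of $\sqrt L$. The polynomial $T(u)=\{\sin(R\arcsin u)/(Ru)\}^2$ has degree $2R-2$ and $T(0)=1$. On $[-1,1]$ it satisfies $0\le T\le\min\{1,(Ru)^{-2}\}$, so its coefficients have absolute sum at most $C^R$. The bound on $U$ gives
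\begin{equation}\label{poly}
|\mathcal S^RV(0)|+|\mathcal NV(0)-T(\mathcal S)\mathcal NV(0)|\le Ce^{-cL}\,.
\end{equation}

Let $\mathcal M$ be $\mathcal S^R$ or $T(\mathcal S)\mathcal N$, and let $m$ be its symbol. In both cases
$$\int_0^\infty|m(\xi)|\,\xi^{3/2}e^{-\kappa\xi^2/4}\,d\xi\le C/R\,.$$
In the first case this follows from $|S(\xi)|\le e^{-c\min(\xi^2,1)}$. In the second, $\int T(S)|S'|\le4/R$ over each interval on which $S$ is monotone, and the $j$th such interval lies at distance of order $j$ from the origin.

Now $\mathcal MV(0)=m(0)f(0)+\int k(x)\{v(x)-f(0)\}\,dx$, where $k$ has Fourier transform $m(\xi)e^{-\kappa\xi^2/4}$. Radial inversion and $|S(u)|\le Cu^{-3/2}$ give $|k(x)|\le CR^{-1}|x|^{-3/2}$. Since $|v-f(0)|\le2|x|^{-2}$, the region $|x|\le3R$ contributes $O(R^{-1/2})$. The kernel of $\mathcal M$ is supported in $|x|\le2R$, so the remaining region contributes at most $C^Re^{-cR^2}$.

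The two values of $m(0)$ are $1$ and $0$. By \eqref{poly}, $|f(0)|+|\mathcal NV(0)|\le CR^{-1/2}$. Then \eqref{flux} gives the bound $CL^{-1/4}$.

\subsubsection*{The case $\alpha<-1$}
Here $\gamma>1$. Put $b=1/(1+\gamma)<1/2$ and $a=(1/2-b)/2$. Steps 1 to 3 prove that, for large $L$,
\begin{equation}\label{claim}
|f(z)|\le e\qquad\text{for }|z|\le L^a\,.
\end{equation}
The argument is a weighted version of the Wiman--Valiron method (see Hayman, 1974). Integrating over a small circle about $s=0$, define
$$J(v)=\frac1{2\pi i}\oint f\Big(\frac{v+\mu K(s)}s\Big)\frac{ds}s=\sum_mF_m\frac{v^m}{m!}\,.$$
The equality follows by expanding $f$ and using \eqref{Fm}. By \eqref{small}, $|J(v)|\le1$ for $|v|\le cL$. Suppose that \eqref{claim} fails along a sequence of functions $\psi$ with $L\to\infty$. We shall find $v=O(L^{3/4})$ with $|J(v)|\to\infty$.

\medskip\noindent\textbf{Step 1.} \textsl{A point where $f$ is large.}
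Let $M(R)=\max_{|z|\le R}\log^+|f(z)|$. The function $f(w^2)$ is bounded by $1$ for real $w$. Harmonic majorization in a half--disc gives
\begin{equation}\label{slit}
\log|f(z)|\le CM(R)\,\big|\Im\sqrt{z/R}\big|\,,\qquad |z|\le R/2\,.
\end{equation}
As $M(L^a)>1$, this implies $M(R)\ge cR^{1/2-a}=cR^{b+a}$ for $R\ge L^{1/2}$.

Fix $\theta$ with $\pi b<\theta<\min(\pi/2,2\pi b)$; this is possible because $\gamma>1$. Put $\omega=2\pi b-\theta$, so that $0<\omega<\theta$. Define
$$h(z)=|z|^b\cos(\theta-b|\arg z|)\,,\qquad |\arg z|\le\pi\,.$$
Then $|z|^b\cos\theta\le h(z)\le|z|^b$. Choose $A$ and $N\ge2$ with $A^b\cos\theta=2$ and $2^{N-1}>(2A)^4$. There is $R\in[L^{1/2},L^{3/4}]$ with $M(2AR)\le(2A)^4M(R)$. Otherwise iteration would give $M(2AL^{3/4})\ge L$, contrary to $M(R)\le2R$.

Write $M=M(R)$ and $\varphi(z)=h(z/R)^N/2$. Let $z_0$ maximize $\log|f|-M\varphi$ on $|z|\le AR$. The maximum is at least $M/2$. Therefore $|f(z_0)|\ge e^{M/2}$, $\varphi(z_0)\le(2A)^4$, and
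\begin{equation}\label{max}
|f(z)|\le|f(z_0)|\exp\{M(\varphi(z)-\varphi(z_0))\}\qquad\text{whenever }\varphi(z)<2^{N-1}\,.
\end{equation}
By \eqref{slit} at radius $2AR$, we have $|z_0|\asymp R$ and $|\arg z_0|\ge c$. Since $f$ is real, we may assume $\vartheta=\arg z_0\in[c,\pi]$. For $|z/z_0-1|\le c'$, continue $z^b$ from $z_0$. Then
\begin{equation}\label{ridge}
h(z)\le\Re(e^{-i\theta}z^b)\,,\qquad\text{with equality at }z_0\,.
\end{equation}
Across the negative axis this holds because $\theta>\pi b$.

\medskip\noindent\textbf{Step 2.} \textsl{A contour with a saddle at $z_0$.}
Use the variable $\zeta=1-s$. Put
$$\zeta_0=(\mu/|z_0|)^be^{ib(2\pi-\vartheta)}\,,\qquad v=z_0(1-\zeta_0)-\mu K(1-\zeta_0)\,.$$
Then $v=O(R)$, $\mu\zeta_0^{-1-\gamma}=z_0$ and $e^{-i\theta}z_0^b\zeta_0=\mu^be^{i\omega}$. The argument of $f$ in $J(v)$ becomes
\begin{equation}\label{zeta}
z(\zeta)=z_0\Big\{1+\frac{\zeta_0D}{1-\zeta}\Big\}\,,\qquad D=\frac{(\zeta/\zeta_0)^{-\gamma}-1}\gamma+\frac\zeta{\zeta_0}-1\,.
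\end{equation}

Let $\sigma=\theta-b\vartheta\in(0,\theta)$ and $\zeta_1=-|\zeta_0|e^{i\sigma}$. Cut the plane along the segment $[0,\zeta_1]$ and the half--line $\zeta_1-x$, $x\ge0$. Deform the circle about $\zeta=1$ into three pieces:
\begin{itemize}
\item the \textsl{arc} $\zeta=\zeta_0e^{it}$, $|\omega+t|\le\pi$, whose two ends are at $\zeta_1$, since $\arg\zeta_0=\sigma+\omega$;
\item the \textsl{tails}, which are the two sides of the half--line, up to $|\zeta|=R$;
\item the circle $|\zeta|=R$. There $z(\zeta)=O(1)$, so it contributes $O(1)$ to $J(v)$.
\end{itemize}
We claim that on the arc and the tails
\begin{equation}\label{descent}
\Re(e^{i\omega}D)\le-c|D|\,,
\end{equation}
with $|D|\asymp t^2$ on the arc and $|D|\asymp1+x/|\zeta_0|$ on the tails.

On the arc, the left--hand side is $q(t)-q(0)$, where $q(t)=\cos(\omega+t)+\gamma^{-1}\cos(\omega-\gamma t)$. We have $q(0)>0$ and $q''(0)<0$, while $q\le-1+1/\gamma<0$ at both ends. At a critical point the sines of the two angles agree, so their cosines are equal or opposite. If they are opposite, then $q''=\gamma q$, which excludes a positive local maximum. If they are equal, then $t\in2\pi b\mathbb Z$ and $q=(1+1/\gamma)\cos(\omega+t)$. For $t\ne0$ this is less than $q(0)$, because $|\omega+t|\ge\theta>\omega$. So $0$ is the only maximizer and is non--degenerate. Since $D=O(t^2)$, the claim holds on the arc.

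On the tails, $|\zeta|\ge|\zeta_0|$ and $e^{i\omega}\zeta/\zeta_0=-1-xe^{-i\sigma}/|\zeta_0|$. The left--hand side of \eqref{descent} is therefore at most $-1+1/\gamma-q(0)-x\cos\theta/|\zeta_0|$. This proves the claim.

\medskip\noindent\textbf{Step 3.} \textsl{Laplace's method.}
Put $\nu=b\mu^bNM\varphi(z_0)/h(z_0)$. Then $\nu\asymp M/R^b\to\infty$. Fix a small $\delta>0$. For $|\zeta|\le\delta$ on the arc and tails, \eqref{ridge}, \eqref{zeta} and \eqref{descent} give
$$h(z(\zeta))-h(z_0)\le b\mu^b\Re(e^{i\omega}D)+O(\delta|D|)\le-c|D|\,.$$
By \eqref{max}, $|f(z(\zeta))|\le|f(z_0)|e^{-c\nu|D|}$ there.

On the rest of the tails, $z(\zeta)=z_0(1+o(1))/(1+x)$ uniformly. Hence $h(z(\zeta))\le(1-c)h(z_0)$ and $|f(z(\zeta))|\le|f(z_0)|e^{-cM}$. The total contribution of the tails is thus
$$|f(z_0)|\;O\big(|\zeta_0|e^{-c\nu}+e^{-cM}\log R\big)=o\big(|f(z_0)\zeta_0|\nu^{-1/2}\big)\,.$$

By \eqref{max} and \eqref{ridge}, the entire functions $w\mapsto f(z_0(1+\zeta_0w/\nu))/f(z_0)$ are bounded in modulus by $\exp\{\Re(e^{i\omega}w)+o(1)\}$, locally uniformly. They equal $1$ at $0$. By the theorems of Montel and Liouville, they converge locally uniformly to $\exp(e^{i\omega}w)$.

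On the arc put $t=u/\sqrt\nu$, so that $\nu D\to-(1+\gamma)u^2/2$. By dominated convergence,
$$|J(v)|\sim\frac{|f(z_0)\zeta_0|}{2\pi\sqrt\nu}\,\Big|\int_{\mathbb R}\exp\{-(1+\gamma)e^{i\omega}u^2/2\}\,du\Big|\,.$$
The integral is nonzero, $|f(z_0)|\ge\exp(cR^b)$, and $|\zeta_0|/\sqrt\nu\ge c/R$. So $|J(v)|\to\infty$. This contradiction proves \eqref{claim}.

\medskip\noindent\textbf{Step 4.} \textsl{We show that $|d_0|\le C/L$.}
The variable $Z$ is the sum of a Poisson number, with mean $\mu/(\gamma\kappa)$, of Gamma variables with shape $\gamma$ and scale $\kappa$. For $\Re\kappa>0$, the Gamma density with shape $j\gamma$ has integral $1$ and total variation $(\cos\arg\kappa)^{-j\gamma}$. So $F$ extends to this half--plane, and
$$|F(\mu,\kappa)-d_0|\le2e^X(e^X-1)\,,\qquad X=\frac{\mu}{\gamma|\kappa|}(\cos\arg\kappa)^{-\gamma}\,.$$

Substitute $\kappa=(1+w^{1/\gamma})/w$, with $\Re w>0$ and $|w|<w_1$. Take $w_1$ so large that this half--disc contains the real segment that is mapped onto $\V$. We have $|\kappa|\ge1/|w|$ and $\cos\arg\kappa\ge\max(\cos\arg w,\,c|w|^{1/\gamma})$. Hence $X\le C$ and
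$$|F-d_0|\le C|w|^{1+\gamma}(\Re w)^{-\gamma}\,.$$
On the part of the half--disc where $\Re w>1/L$, it follows that $|w^{-1-\gamma}F|\le L^{1+\gamma}(|d_0|+C/L)$.

For fixed $l\ge2$ and large $L$, the harmonic measure of the segment at $w=l/L$ is at least $cl/L$, by Hopf's lemma. The constant $c$ does not depend on $l$. The two--constants theorem now gives
$$|d_0|\le Cl/L+l^{1+\gamma}e^{-cl}(|d_0|+C/L)\,.$$
A sufficiently large fixed $l$ yields $|d_0|\le C/L$.

\medskip\noindent\textbf{Step 5.} \textsl{Conclusion.}
Fix $l\ge1$ and let $n\ge2l/a$. If $n\le L^{a/2}$, then \eqref{claim} gives $|d_n|\le e\,n!\,L^{-an}\le eL^{-l}$. Otherwise $|d_n|\le2^n\le C4^nL^{-l}$. So \eqref{back} holds with $R=4$ and $\delta=L^{-l}$, and Step 4 gives $|d_1|\le C/L$. Since $|\psi|\le1$ and $\min(1,x)\le x^{1/l}$,
$$|\psi(k)|\le C(1+k+5^{k/l})/L\,.$$
For $l$ large enough, \eqref{tails} completes the proof. \qed

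\subsection{Proof of Lemma \ref{lem:exist}}
Here $0<\gamma<1$. We construct a holomorphic solution of
\begin{equation}\label{rec}
\sum_{j\ge1}\frac{(-1/\gamma)^j}{j!\,\Gamma(j\gamma)}\,\frac{\Gamma(s+j+j\gamma)}{\Gamma(s+j+1)}\,g(s+j)=0\,,
\end{equation}
by perturbing an equation with constant coefficients, as in the Poincar\'e--Perron theory.

\medskip\noindent\textbf{Step 1.} \textsl{The limiting equation.}
For $b>0$ put $\phi_b(x)=\sum_{j\ge0}x^j/\{j!\,\Gamma(\gamma j+b)\}$, and let
$$W(x)=\sum_{j\ge1}\frac{x^j}{j!\,\Gamma(j\gamma)}=\gamma x\,\phi_{1+\gamma}(x)\,.$$
Laguerre's theorem (Titchmarsh, 1939, Section 8.6) states that $\sum_j\varphi(j)x^j/j!$ has only negative zeros if $\varphi$ is a real entire function of genus at most one with only negative zeros. This applies to $\phi_b$. As $\phi_b$ is transcendental of order less than one, $\phi_b(x)=\phi_b(0)\prod_{i\ge1}(1+x/\xi_i)$ with $\xi_i>0$.

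These zeros are simple. Indeed, $\phi_b/\phi_{b+1}=b+\gamma x\phi_{b+1}'/\phi_{b+1}$ has simple poles at the zeros of $\phi_{b+1}$, and a positive derivative elsewhere on the real line. So a multiple zero of $\phi_b$ is a multiple zero of $\phi_{b+1}$, and then of every $\phi_{b+k}$. This is impossible, since $\Gamma(b+k)\phi_{b+k}(x)\to1$ as $k\to\infty$.

Let $-\xi$ be the negative zero of $W$ closest to the origin. Then
$$W(-\xi x)=\sum_jw_jx^j=x(1-x)U(x)\,,$$
where $U$ is entire and has no zeros in $|x|\le R$, for some $1<R<2$.

\medskip\noindent\textbf{Step 2.} \textsl{A solution in a half--plane.}
Substitute $g(s)=(\gamma\xi)^s\Gamma(s)^{-\gamma}v(s)$. Then \eqref{rec} becomes $\sum_jw_jr_j(s)v(s+j)=0$, where, with $\ell=\Gamma'/\Gamma$,
$$r_j(s)=\frac s{s+j}\exp\Big\{\gamma\int_0^j[\ell(s+j+\gamma x)-\ell(s+x)]\,dx\Big\}\,.$$
For $\Re s\ge1$ we have $|\ell'(s)|\le C/|s|$. The integrand is therefore at most $C\log\{(|s|+2j)/(|s|+x)\}$ in modulus, and the integral is $O(\min(j,j^2/|s|))$. Hence $|r_j(s)-1|\le C^j/|s|$.

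Let $E$ be the unit shift and apply the power series $1/U(E)$. For $v$ of subexponential growth, the equation is equivalent to
$$v(s+1)-v(s+2)=\sum_{l\ge1}e_l(s)v(s+l)\,,\qquad\text{where}\quad\sum_l|e_l(s)|R^l\le C/|s|$$
and the $e_l$ are holomorphic. In terms of $q(s)=v(s+2)/v(s+1)$, it reads
$$q(s)=1-\sum_{l\ge1}e_l(s)\prod_{i=0}^{l-2}q(s+i)\,.$$
For large $s_0$, the right--hand side is a contraction on the holomorphic functions on $\Re s>s_0$ with $|q-1|\le(R-1)/2$. The fixed point is real on the real axis and satisfies $q=1+O(1/|s|)$.

For $\Re s\ge2s_0$, Cauchy's estimate gives $|(\log q)'|\le C/(|s|\Re s)$. So we may define
$$\log v(s+1)=\sum_{i\ge0}\{\log q(2s_0+i)-\log q(s+i)\}\,.$$
This $v$ has the required ratios. Moreover $(\log v)'=O(\log|s|/|s|)$, so $\log v=O(\log^2|s|)$. Fix $\gamma<\gamma'<1$. By Stirling's formula, for $s=\sigma+i\tau$,
\begin{equation}\label{gbound}
|g(s)|\le C^{2+\sigma}(2+|s|)^{C-\gamma\sigma}e^{\gamma'\pi|\tau|/2}\,.
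\end{equation}

Solving \eqref{rec} for $g(s+1)$ extends $g$ holomorphically to $\sigma\ge-1/2$ in finitely many steps. Each step preserves \eqref{gbound}, with a new $C$. Indeed, for $\Re s\ge-3/2$ and $j\ge2$, the ratio $\Gamma(s+j+j\gamma)/\Gamma(s+j+1)$ is holomorphic and at most $C^j(2+|s+j|)^{j\gamma}$ in modulus. The reciprocal of the ratio for $j=1$ is holomorphic there and grows polynomially.

\medskip\noindent\textbf{Step 3.} \textsl{The score is dispersion--free.}
Put $d_0=0$ and $d_n=(-1)^ng(n)$ for $n\ge1$, and define
$$\psi(k,m)=\sum_{n\le k}\binom knd_nm^{-n}\,,\qquad\Phi(\mu,\kappa)=\sum_nd_n[s^n]e^{\mu K(\kappa s)/\kappa}\,.$$
Since $|d_n|\le C^nn^{-\gamma n}$, the function $\Phi$ is entire, and $\E_{\mu,\kappa}\psi(y,m)=\Phi(\mu/m,\kappa/m)$. For $\kappa\ne0$ we have the absolutely convergent expansion
$$e^{1/(\gamma\kappa)}\Phi(1,\kappa)=\sum_{n,j\ge1}d_n\,\frac{\Gamma(n+j\gamma)}{\gamma^jj!\,\Gamma(j\gamma)\,n!}\;\kappa^{n-j}\,.$$
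By \eqref{rec} at $s=0,1,\dots$, all non--negative powers of $\kappa$ have coefficient zero. So $\Phi(1,\kappa)\to0$ as $|\kappa|\to\infty$, and $\Phi(1,\cdot)\equiv0$ by Liouville's theorem.

\medskip\noindent\textbf{Step 4.} \textsl{The score is bounded.}
The entire function $f(z)=\sum d_nz^n/n!$ has order at most $1/(1+\gamma)<1$. For $|\arg z|<(1-\gamma')\pi/2$, \eqref{gbound} allows us to move the line of integration to the right and obtain
$$f(z)+g(0)=\frac1{2\pi i}\int_{\Re s=-1/2}\Gamma(-s)g(s)z^s\,ds\,.$$
Hence $f(z)$ and $zf'(z)$ are bounded in a sector $|\arg z|\le c$.

We now use analytic depoissonization (Jacquet and Szpankowski, 1998). Since $e^zf(z/m)=\sum_k\psi(k,m)z^k/k!$, Cauchy's formula on $|z|=k$ gives
$$|\psi(k,m)|\le C\sqrt k\int_{-\pi}^\pi|f(ke^{it}/m)|\,e^{-k(1-\cos t)}\,dt\,.$$
The range $|t|\le c$ contributes $O(1)$, and the rest contributes $e^{-c'k+o(k)}$. The same argument with $zf'(z)$ bounds $\partial_m\psi$. Finally, $\psi(\cdot,1)\ne0$ because $g(n)\ne0$ for large $n$. So $\partial_1\Phi(1,\cdot)\not\equiv0$ by Lemma \ref{lem:cauchy}. \qed

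\subsection{Proof of Theorem \ref{thm:scores}}
Existence follows from the score $k-\mu$, from \eqref{nb} and \eqref{pa}, and from Lemma \ref{lem:exist}.

Now let $\lambda>0$, and let $\psi(k)=o(k^\lambda)$ be dispersion--free. Set it to zero for $k>CL$. By \eqref{tails}, for large $C$ this changes $F$ and $\partial_\mu F$ by at most $e^{-L}$. Divide by $1+\max_{k\le CL}|\psi(k)|=o(L^\lambda)$ and apply Lemma \ref{lem:rigid}. Letting $L\to\infty$, we get $\partial_\mu F(\mu,\kappa^*)=0$ for each $\kappa^*\in\V$. Lemma \ref{lem:cauchy} gives $\psi=0$. \qed

\section{Appendix B}

Write $g_{\bth}=\bx\tr(\bbe-\bbe_0)+\eta(t)-\eta_0(t)$, and let $P_n$ be the empirical measure of an uncontaminated sample. We use the contraction inequality in the following form (Meir and Zhang, 2003). If $|a_i(\bth)-a_i(\bth')|\le|b_i(\bth)-b_i(\bth')|$ and the $\sigma_i$ are independent uniform signs, then, for any function $a_0$,
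$$\E\sup_{\bth}\Big\{a_0+\sum_i\sigma_ia_i\Big\}\le\E\sup_{\bth}\Big\{a_0+\sum_i\sigma_ib_i\Big\}\,.$$

\subsection{Proof of Corollary \ref{cor:slow}}
For each $a$, the function $b_a(\mu,\kappa)=\E_{\mu,\kappa}\Psi(y,\log\mu,a)$ is continuous. Suppose it vanished on an open rectangle. By Theorem \ref{thm:scores}, every $\rho(k,\cdot,a)$ would then be constant on a common interval in $\log\mathcal J$, contrary to the uniqueness of the minimum. By Baire's theorem, there is a dense $G_\delta$ set of pairs $(\mu,\kappa_0)$ at which $b_a\ne0$ for all rational $a\in\V$.

Fix such a pair and rationals $a_j\to\kappa_0$ in $\V$. Take $\widehat\kappa=a_{j(n)}$, where $j(n)\to\infty$ so slowly that $b_n=|b_{\widehat\kappa}(\mu,\kappa_0)|$ satisfies $b_n\min(\gamma_n,\sqrt n)\to\infty$.

Adding a constant to a spline preserves the order of its coefficients. So the derivative of \eqref{obj} in that direction vanishes at $\widehat\bth$, and
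$$b_n\E w-O_{\mathbb P}(n^{-1/2})\le|P_n\,w\,\Psi(y,\log\mu,\widehat\kappa)|\le\|\chi\|_\infty\,P_n\,w|g_{\widehat\bth}|\,.$$
The functions $g_{\bth}$ lie in a linear space of dimension at most $k_n+p$. Over its unit ball $\E wg^2\le1$, symmetrization and contraction give $\E\sup P_nw|g|\le C+C\sqrt{(k_n+p)/n}$. The right--hand side of the display is therefore $O_{\mathbb P}(1)\,\pi_{\mathbb P}(\widehat\bth,\bth_0)$, which proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}
Write $\Lambda(\eps)=\log^\lambda(1/\eps)$.

\medskip\noindent a) \textsl{Lower bounds.}
We use the two--point argument for contamination neighbourhoods (Donoho and Liu, 1988; Chen \textsl{et al.}, 2018). The two laws are found by duality from a complex--analytic bound, a strategy used by Polyanskiy and Wu (2019) for other mixture problems.

Let $P_{\mu,G}=\int P_{\mu,\kappa}\,G(d\kappa)$. We claim that, for small $\delta$ and $\mu,\mu'\in[\underline\mu,\underline\mu+\delta]$, there are laws $G,G'$ on $\V$ with
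\begin{equation}\label{tv}
\|P_{\mu,G}-P_{\mu',G'}\|_1\le C\delta/\Lambda(\delta)\,.
\end{equation}
By the minimax theorem, the smallest value of the left--hand side is
$$\max_{|\phi|\le1}\Big\{\min_{\kappa\in\V}\E_{\mu',\kappa}\phi-\max_{\kappa\in\V}\E_{\mu,\kappa}\phi\Big\}\,.$$
For a maximizer $\phi$, put $\psi=(\phi-\max_\kappa\E_{\mu,\kappa}\phi)/2$. Then $|\psi|\le1$ and $\E_{\mu,\kappa}\psi\le0\le\E_{\mu',\kappa}\psi$ on $\V$. By \eqref{tails}, $|\E_{\underline\mu,\kappa}\psi|\le C\delta$ on $\V$. Lemma \ref{lem:rigid} at $\underline\mu$ and \eqref{tails} bound the maximum by
$$2(\E_{\mu',\kappa^*}\psi-\E_{\mu,\kappa^*}\psi)\le C\delta\{1/\Lambda(\delta)+\delta\}\,.$$
This proves \eqref{tv}. Rounding $\mu,\mu'$ to a grid of step $\delta^2$ makes $G,G'$ measurable functions of $(\mu,\mu')$, at a cost of $O(\delta^2)$.

If $P_1,P_2\in\mathcal P$ satisfy $\|P_1-P_2\|_1\le2\eps$, then $(1-\eps)\max(P_1,P_2)$ has mass at most one. So some law lies in both contamination neighbourhoods. Under that law, any procedure has error at least half the distance between the two parameters, for one of them.

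For $B(\eps)$, take $\eta_1=\eta_2\equiv\log\underline\mu+c\delta$, $\bbe_1=\mathbf 0$ and $\|\bbe_2\|=c'\delta$. For suitable small $c,c'$, both parameters are in $\Theta$ and all means lie in $[\underline\mu,\underline\mu+\delta]$. Apply \eqref{tv} conditionally on $(\bx,t)$, with $\delta$ a small multiple of $\eps\Lambda(\eps)$. Since $\Lambda(\delta)\asymp\Lambda(\eps)$, we get $B(\eps)\ge c\,\eps\Lambda(\eps)$.

For $R_n(\eps)$, take $\bbe_1=\bbe_2=\mathbf 0$ and
$$\eta_1\equiv\log\underline\mu+ch^{r+1}\,,\qquad\eta_2(t)=\eta_1-c(h-t)_+^{r+1}\,.$$
Both parameters are in $\Theta$, and their distance is of order $h^{r+3/2}$. Use \eqref{tv} for $t\le h$, and a common dispersion for $t>h$. Then $\|P_1-P_2\|_1\le Ch^{r+2}/\Lambda(h)$. Taking $h^{r+2}$ to be a small multiple of $\eps\Lambda(\eps)$ gives the second term of the rate.

For the first term, take $Q=P$ and a constant dispersion. By the compound Poisson representation, the Kullback--Leibler divergence between $P_{\mu,\kappa}$ and $P_{\mu',\kappa}$ is at most $C(\mu-\mu')^2$. Start from a linear $\eta$ with small positive slope and range inside $(\log\underline\mu,\log\overline\mu)$. Add disjoint smooth bumps of width $h\asymp n^{-1/(2r+3)}$ and heights $\pm ch^{r+1}$. For small $c$ all these parameters are in $\Theta$, and samples differing in one sign have divergence at most $1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $R_n\ge ch^{r+1}$.

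\medskip\noindent b) \textsl{Upper bounds.}
Let $\psi(k,m)$ be $k-m$ if $\lambda=1$. Otherwise let it be the score in Section \ref{explicit} or Lemma \ref{lem:exist}. In each case $\E_{m,\kappa}\psi(y,m)=0$, and the derivative of $\E_{\mu,\kappa}\psi(y,m)$ in $\mu$ at $\mu=m$ is nonzero. This is the only use of \textbf{A3}. Changing the sign of $\psi$ if needed, compactness gives $c_0>0$ such that
\begin{equation}\label{slope}
(\mu-m)\,\E_{\mu,\kappa}\psi(y,m)\ge c(\mu-m)^2\qquad\text{if }|\log(\mu/m)|\le2c_0\,,
\end{equation}
for $\mu,m\in[\underline\mu,\overline\mu]$ and $\kappa\in\V$. For the linear score, no restriction on $\mu/m$ is needed.

Put $\psi_\eps=\psi\,\mathbb I_{\{k\le C\log(1/\eps)\}}$. Then $|\psi_\eps|\le C\min(1+k,\Lambda(\eps))$, and by \eqref{tails} the truncation changes expectations by at most $\eps$. We set $\psi_\eps=0$ at observations outside $\{0,1,\dots\}\times\mathcal X\times[0,1]$.

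By \textbf{A1}, $\|\bbe-\bbe_0\|\le C\E|g_{\bth}-\E(g_{\bth}|t)|\le C\E|g_{\bth}|$. Hence $\Theta$ is compact in the uniform norm, and $\|g_{\bth}\|_2\asymp\pi$, where $\pi=\pi(\bth,\bth_0)$. Taylor approximation on intervals of length $h\le1$ gives $\|g_{\bth}\|_\infty\le C(h^{r+1}+h^{-1/2}\pi)$. Therefore
\begin{equation}\label{interp}
\|g_{\bth}\|_\infty\le C\pi^{(2r+2)/(2r+3)}\,.
\end{equation}

\textsl{The bias.} Let $T$ return the parameter of any $P\in\mathcal P$ whose neighbourhood contains the given law. Two such laws, with parameters $\bth_0$ and $\bth$, are within $C\eps$ in total variation. Compare their expectations of $\operatorname{sign}(g_{\bth})\,\psi_\eps(y,\mu_{\bth_0})$. With the linear score this gives $\E|g_{\bth}|\le C\eps\log(1/\eps)$. So $\|g_{\bth}\|_\infty\le2c_0$ for small $\eps$, by \eqref{interp}. With $\psi$ itself, \eqref{slope} now gives $\E|g_{\bth}|\le C\eps\Lambda(\eps)$. Thus $B(\eps)\le C\eps\Lambda(\eps)$.

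\textsl{The risk.} Put
$$\rho(y,u)=-\int_{\log\underline\mu}^u\psi_\eps(y,e^v)\,dv\,,\qquad\ell_{\bth}=\rho(y,\log\mu_{\bth})-\rho(y,\log\mu_{\bth_0})\,.$$
If $\|g_{\bth}\|_\infty\le2c_0$, then \eqref{slope} gives $P\ell_{\bth}\ge2c_1\pi^2-C\eps^2$ for some $c_1>0$. Define
$$D_n=\sup_{\bth\in\Theta}\{(P-P_n)\ell_{\bth}-c_1\pi^2\}\ge0\,.$$
By symmetrization and contraction,
$$\E D_n\le\E\sup_{\bth}\{C\,\mathbb G(g_{\bth})-c_1\pi^2\}\,,\qquad\mathbb G(g)=\frac1n\sum_i\sigma_i(1+y_i)g(\bx_i,t_i)\,.$$

Let $\mathcal L_j$ be spanned by the coordinates of $\bx$ and by the piecewise polynomials of degree $r$ on the dyadic intervals of length $2^{-j}$. Let $\xi_j$ be the norm of $\mathbb G$ on $(\mathcal L_j,\|\cdot\|_2)$. Expanding in an orthonormal basis gives $\E\xi_j^2\le C2^j/n$. Successive Taylor approximations give $g_{\bth}=\sum_{j\ge J}g_j$, with $g_j\in\mathcal L_j$, $\|g_J\|_2\le C(\pi+2^{-J(r+1)})$ and $\|g_j\|_2\le C2^{-j(r+1)}$ for $j>J$. With $2^J\asymp n^{1/(2r+3)}$,
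$$\E D_n\le C\,\E\xi_J^2+C\sum_{j\ge J}2^{-j(r+1)}\E\xi_j\le Cn^{-(2r+2)/(2r+3)}\,.$$

Generate the data by replacing each uncontaminated observation, independently with probability $\eps$, by a draw from $Q$. Let $\bar\eps$ be the fraction replaced. This changes $P_n\ell_{\bth}$ by at most $C\bar\eps\Lambda(\eps)\|g_{\bth}\|_\infty$. Suppose that $\|g_{\bth}\|_\infty\le2c_0$ and that $\bth$ has observed loss no greater than that of $\bth_0$. Then
$$c_1\pi^2\le D_n+C\eps^2+C\bar\eps\Lambda(\eps)\|g_{\bth}\|_\infty\,,$$
and \eqref{interp} yields
\begin{equation}\label{basic}
\pi(\bth,\bth_0)\le C\big[D_n^{1/2}+\eps+\{\bar\eps\Lambda(\eps)\}^{(2r+3)/(2r+4)}\big]\,.
\end{equation}

Let $\widetilde\bth$ minimize over $\Theta$ the observed loss built from the linear score. It satisfies the analogue of \eqref{basic}, with $\log(1/\eps)$ in place of $\Lambda(\eps)$ and with no locality condition. We have $\E\bar\eps^2\le\eps^2+\eps/n$. For small $\eps$, Markov's inequality and \eqref{interp} therefore give
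$$\mathbb P(\|g_{\widetilde\bth}\|_\infty>c_0)\le Cn^{-(2r+2)/(2r+3)}+C(\eps^2+\eps/n)\log^2(1/\eps)\le C\big(n^{-(2r+2)/(2r+3)}+\eps\big)\,.$$

Finally, let $\widehat\bth$ minimize the observed loss built from $\psi$ over those $\bth\in\Theta$ with $\|\log\mu_{\bth}-\log\mu_{\widetilde\bth}\|_\infty\le c_0$. On the event $\|g_{\widetilde\bth}\|_\infty\le c_0$, this set contains $\bth_0$ and $\widehat\bth$ satisfies \eqref{basic}. Off this event, $\pi$ is bounded. Taking expectations and using Jensen's inequality proves the upper bound for $R_n(\eps)$. \qed

\section*{References}
\small
\begin{description}
\item Aeberhard, W., Cantoni, E. and Heritier, S. (2014). Robust inference in the negative binomial regression model with an application to falls data. \textsl{Biometrics}, \textbf{70}, 920--931.
\item Amari, S. and Kumon, M. (1988). Estimation in the presence of infinitely many nuisance parameters: geometry of estimating functions. \textsl{Ann. Statist.}, \textbf{16}, 1044--1068.
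\item Bianco, A., Garc\'{\i}a Ben, M. and Yohai, V. (2005). Robust estimation for linear regression with asymmetric errors. \textsl{Canad. J. Statist.}, \textbf{33}, 511--528.
\item Boente, G., Rodriguez, D. and Vena, P. (2018). Robust estimators in a generalized partly linear regression model under monotony constraints. arXiv:1802.07998.
\item Bonat, W., J{\o}rgensen, B., Kokonendji, C., Hinde, J. and Dem\'etrio, C. (2018). Extended Poisson--Tweedie: properties and regression models for count data. \textsl{Statistical Modelling}, \textbf{18}, 24--49.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \textsl{Ann. Statist.}, \textbf{46}, 1932--1960.
\item Donoho, D. and Liu, R. (1988). The ``automatic'' robustness of minimum distance functionals. \textsl{Ann. Statist.}, \textbf{16}, 552--586.
\item Hayman, W. (1974). The local growth of power series: a survey of the Wiman--Valiron method. \textsl{Canad. Math. Bull.}, \textbf{17}, 317--358.
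\item Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. \textsl{Ann. Statist.}, \textbf{5}, 278--291.
\item Hougaard, P., Lee, M.-L. T. and Whitmore, G. (1997). Analysis of overdispersed count data by mixtures of Poisson variables and Poisson processes. \textsl{Biometrics}, \textbf{53}, 1225--1238.
\item Jacquet, P. and Szpankowski, W. (1998). Analytical depoissonization and its applications. \textsl{Theoret. Comput. Sci.}, \textbf{201}, 1--62.
\item Kobayashi, M. and Watanabe, K. (2024). Unbiased estimating equation on inverse divergence and its conditions. arXiv:2404.16519.
\item Liu, H. and Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. \textsl{Electron. J. Statist.}, \textbf{13}, 3613--3653.
\item Marazzi, A., Valdora, M., Yohai, V. and Amiguet, M. (2019). A robust conditional maximum likelihood estimator for generalized linear models with a dispersion parameter. \textsl{TEST}, \textbf{28}, 223--241.
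\item Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \textsl{J. Mach. Learn. Res.}, \textbf{4}, 839--860.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Ransford, T. (1995). \textsl{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Szeg\H{o}, G. (1975). \textsl{Orthogonal Polynomials} (4th ed.). American Mathematical Society.
\item Titchmarsh, E. (1939). \textsl{The Theory of Functions} (2nd ed.). Oxford University Press.
\item Tsybakov, A. (2009). \textsl{Introduction to Nonparametric Estimation}. Springer.
\item Zhu, B., Jiao, J. and Steinhardt, J. (2022). Generalized resilience and robust statistics. \textsl{Ann. Statist.}, \textbf{50}, 2256--2283.
\end{description}

\end{document}
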